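# Stationarity and complexity of variable metric proximal stochastic gradient methods with additional sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method Prox-SAM of Krklec Jerinkić, Porta, Ruggiero and Trombini checks each variable metric step on an independent sample and enlarges the mini-batch when the check fails. Its known guarantees are asymptotic and concern finite sums. We extend its main stationarity theorem to arbitrary expectations and remove the lower boundedness hypothesis. Under a bound on the gradient noise, we then prove a high-probability estimate that is valid from the first iteration. For uniformly bounded noise, the estimate requires no Lipschitz continuity of the gradients, and its constants involve neither the dimension nor the number of components. For Lipschitz gradients and an admissible choice of the parameters, we deduce that the method finds an $\varepsilon$-stationary point with $\widetilde{\mathcal O}(\varepsilon^{-4})$ oracle calls, however many components there are and however the metric depends on the mini-batch. A lower bound shows that this order is optimal for the method.

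**Keywords:** Proximal stochastic gradient methods, Variable metrics, Additional sampling, Oracle complexity

**MSC Classification:** 65K05, 90C15, 62L20

## 1 Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^d}\{H(x):=f(x)+R(x)\},\qquad f(x)=\mathbb E[F(x,\xi)],\tag{1}$$

where $R$ is proper, lower semicontinuous and convex. Throughout, $F$ is jointly measurable, $f$ and all $F(\cdot,\xi)$ are continuously differentiable, and $\nabla f(x)=\mathbb E[\nabla F(x,\xi)]$. A finite sum of $N$ components $f_i$ corresponds to $\xi$ uniform on $\{1,\dots,N\}$. In all other cases we set $N=\infty$. A point $x$ is stationary if $-\nabla f(x)\in\partial R(x)$.

### 1.1 Proximal gradient methods

Given $x\in\operatorname{dom}R$, a vector $g$ and a symmetric positive definite matrix $M$, define

$$Q_M(x,g)=-\min_{s\in\mathbb R^d}\Big\{g^Ts+\tfrac12\|s\|_M^2+R(x+s)-R(x)\Big\},\tag{2}$$

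and let $s_M(x,g)$ be the minimizer. We omit the subscript when $M=I$. Variable metric proximal gradient methods perform a line search along $s_M(x,\nabla f(x))$; see [2, 3]. We measure stationarity by

$$G(x,g)=\sqrt{2Q(x,g)},\qquad G(x)=G(x,\nabla f(x)),\tag{3}$$

a quantity used, for instance, in [4]. It equals $\|\nabla f(x)\|$ when $R=0$, and it always dominates the residual $\|x-\operatorname{prox}_R(x-\nabla f(x))\|$.

### 1.2 Proximal stochastic gradient methods

Additional sampling methods [5–7] compute a trial point from one mini-batch and decide whether to accept it by means of a second, independent sample. A version for expectations, without a regularizer or a variable metric, is studied in [7].

Prox-SAM [1] is the variable metric proximal method of this family. For a finite sum with $H$ bounded below, [1, Theorem 2.1] shows that limit points are almost surely stationary if the full sample is never reached. The proof shows that such limit points are stationary for every $f_i+R$, which is an exceptional situation. On the remaining runs, [1] appeals to the deterministic theory once the full sample is in use. No bound is given for the iterations before that time.

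The closest complexity result that we know is [8, Theorem 3.5 and Remark 1], for a related projected method. In its most favourable form, it bounds the expected number of iterations by $NJ+\mathcal O(\varepsilon^{-2})$, where $J$ is the number of enlargements needed to reach the full sample. Besides Lipschitz gradients and components bounded below, it makes two assumptions on the run. Some component must violate the test at every iteration, and the objective must have bounded expectation at the random time when descent sets in. This unspecified bound enters the coefficient of $\varepsilon^{-2}$.

Outside this family, the sample complexity of step search methods is analysed in [9], and the asymptotic behaviour of a proximal line search method with growing samples in [10]. The line search method of [11] needs $\mathcal O(\varepsilon^{-4})$ samples to make the expected residual small. It uses scalar steplengths and prescribed batch sizes, and assumes bounded variance and bounded $\nabla f$. Variance reduced methods such as [12] have a better order in $\varepsilon$, with different gradient estimators and parameters tuned to the problem. None of these analyses covers Prox-SAM, in which the test drives the batch size, batches are reused, and the metric may depend arbitrarily on the current batch.

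### 1.3 Contributions

The following results concern the algorithm of [1] itself.

(i) *Stationarity under weaker hypotheses.* Theorem 2.1 extends [1, Theorem 2.1] to any distribution. It needs no lower bound on $H$ and no moment beyond the first.

(ii) *An explicit estimate for the stochastic phase.* Theorem 2.2 bounds the objective and the sum of the squared residuals, with high probability and uniformly in time. For finite sums with Lipschitz $\nabla f$ and noise bounded by $\sigma$, the expected number of line searches at points with $G>\varepsilon$ is
$$J+\mathcal O\big((\Delta+\bar\zeta+\sigma^2(J+1))\,\varepsilon^{-2}\big).$$
Here $\Delta$ is the initial gap and $\bar\zeta$ is the total tolerance of the test. In comparison with [8], the factor $N$ and both assumptions on the run disappear.

(iii) *Oracle complexity independent of $N$.* Suppose that the batch is doubled at each rejection, the two samples have equal size, and the test constant is small enough. For Lipschitz component gradients, Theorem 2.3 gives $G(x_k)\to0$ almost surely and a total cost of $\widetilde{\mathcal O}(\varepsilon^{-4})$, also when $N=\infty$.

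(iv) *Sharpness.* Theorem 3.1 shows that no rule for the sample sizes improves the order $\varepsilon^{-4}$, and that (iii) fails for additional samples of bounded size.

The argument in [1, 6, 8] uses the fact that every outcome of the additional sample has probability bounded away from zero, which ties it to $N$. We instead bound the damage done by an accepted step by a multiple of $-\log a$, where $a$ is the probability that the step had of being accepted. The sum of these quantities is controlled by the number of rejections. The tools that we borrow are the fourth moment method for small deviations [13, 14], exponential supermartingales, and the ghost sample and covering arguments of learning theory.

### 1.4 Outline of the paper

Section 2 recalls the algorithm and contains the convergence and complexity analysis. Section 3 presents worst-case examples, and Section 4 concludes. Standard auxiliary facts are proved in Appendix A.

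### 1.5 Notations

- $\|\cdot\|$ is the Euclidean norm and $\|s\|_M^2=s^TMs$.
- For $\kappa\ge1$, $\mathcal M_\kappa$ is the set of symmetric matrices with spectrum in $[1/\kappa,\kappa]$.
- For a finite tuple $\Sigma$ of samples, $f_\Sigma$ is the average of $F(\cdot,\xi)$ over $\Sigma$, and $H_\Sigma=f_\Sigma+R$.
- "$L$-Lipschitz" means Lipschitz on $\operatorname{dom}R$ with a constant $L\ge1$.
- An oracle call returns $F(x,\xi)$ and $\nabla F(x,\xi)$ for one pair $(x,\xi)$.
- $\widetilde{\mathcal O}$ hides logarithmic factors, and "a.s." means almost surely.

## 2 The algorithm and its convergence analysis

### 2.1 The algorithm

We restate [1, Algorithm 1] with fewer symbols. Multiplying $H$ by the steplength $\bar\alpha$ of the test reduces to the case $\bar\alpha=1$. We merge the learning rate and the scaling matrix into $M_k=S_k/\alpha_k$, absorb $C_{max}$ into $\zeta_k$, and write $c$ for $c_{min}$.

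A new mini-batch of size $n<N$ is drawn independently of the past. It consists of i.i.d. samples or, for a finite sum, it may be a uniformly chosen subset. The mini-batch of size $N$ is the full sample.

**Algorithm 1 (Prox-SAM [1]).** Fix $x_0\in\operatorname{dom}R$, $\eta,\beta\in(0,1)$, $c>0$, $\kappa\ge1$, numbers $\zeta_k\ge0$ and integers $m(n)\ge1$. Draw a mini-batch $\mathcal N_0$ of size $N_0$. For $k=0,1,\dots$:

- **Step 1.** Choose $M_k\in\mathcal M_\kappa$.
- **Step 2.** Set $g_k=\nabla f_{\mathcal N_k}(x_k)$ and $d_k=s_{M_k}(x_k,g_k)$. If $d_k=0$, set $x_{k+1}=x_k$, draw a new mini-batch of the same size, and end the iteration.
- **Step 3.** Set $\bar x_k=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$H_{\mathcal N_k}(x_k+td_k)\le H_{\mathcal N_k}(x_k)-\eta t\,Q_{M_k}(x_k,g_k).\tag{4}$$
- **Step 4.** If $N_k=N$, set $x_{k+1}=\bar x_k$, keep the full sample, and end the iteration.
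- **Step 5.** Choose $D_k\ge1$, draw a tuple $\mathcal D_k$ of $D_k$ new i.i.d. samples, and test
$$H_{\mathcal D_k}(\bar x_k)\le H_{\mathcal D_k}(x_k)-c\,Q(x_k,\nabla f_{\mathcal D_k}(x_k))+\zeta_k.\tag{5}$$
- **Step 6.** If (5) holds, set $x_{k+1}=\bar x_k$ and $N_{k+1}=N_k$. Keep the mini-batch, unless it has served for $m(N_k)$ iterations, in which case draw a new one. If (5) fails, set $x_{k+1}=x_k$ and draw a new mini-batch of finite size $N_{k+1}\in(N_k,N]$.

All choices may depend measurably on everything observed so far. In particular, $M_k$ may depend on $\mathcal N_k$.

An iteration is *null* if $d_k=0$, *rejected* if (5) fails, and *accepted* otherwise. We write $\mathcal A$ for the set of accepted iterations, $j_k$ for the number of rejections before iteration $k$, and
$$\tau=\inf\{k:N_k=N\},\qquad G_k=G(x_k).$$
The $\sigma$-algebra $\mathcal F_k$ contains the history up to and including iteration $k$, except for $\mathcal D_k$ and what follows it.

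### 2.2 The convergence analysis

**Assumption 1.** $\sum_k\zeta_k\le\bar\zeta<\infty$.

**Assumption 2.** There are $H_{low}\in\mathbb R$, $\sigma>0$ and $\rho\ge0$ such that $V:=H-H_{low}\ge0$ and, for all $x\in\operatorname{dom}R$ and all $\xi$,

$$\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma(x)^2:=\sigma^2+\rho V(x).\tag{6}$$

If $\rho>0$, then $\nabla f$ is also $L$-Lipschitz.

Condition (6) is a pointwise version of the growth condition in [15]. It holds with $\rho=0$ for all four test problems of [1], whose losses have bounded gradients. It also holds for every finite sum of nonnegative functions with globally $L$-Lipschitz gradients when $R\ge0$, because then
$$\|\nabla f_i-\nabla f\|^2\le\sum_l\|\nabla f_l\|^2\le2LN\,H.$$

**Lemma 2.1.** *Step 3 terminates. If $\nabla f_{\mathcal N_k}$ is $L$-Lipschitz, then $t_k\ge\beta/(L\kappa)$.*

*Proof* Write $Q_k=Q_{M_k}(x_k,g_k)>0$. By (2) and the convexity of $R$, for $t\in(0,1]$,
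$$H_{\mathcal N_k}(x_k+td_k)-H_{\mathcal N_k}(x_k)\le-tQ_k-\frac{t}{2\kappa}\|d_k\|^2+o(t).$$
Thus (4) holds for small $t$. In the Lipschitz case the remainder is at most $Lt^2\|d_k\|^2/2$, so (4) holds for all $t\le1/(L\kappa)$. □

The first theorem does not use Assumption 2. It contains [1, Theorem 2.1], where the additional samples have bounded size.

**Theorem 2.1.** *Suppose that Assumption 1 holds. Then, a.s. on the event $\{\sup_kN_k<N,\ \sup_kD_k<\infty\}$, every limit point of $\{x_k\}$ is stationary for (1).*

*Proof* We use Lévy's conditional Borel–Cantelli lemma [16]: a.s., an adapted sequence of events occurs finitely often if and only if the sum of its conditional probabilities is finite. Let $\mathcal K$ be the set of non-null iterations.

Suppose first that $\mathcal K$ is finite. Then eventually $x_k=\bar x$, $N_k=n$, and each iteration uses a new mini-batch. By Lemma A.1(a), the conditional probability that such an iteration is non-null equals $\mathbb P(-\nabla f_\Sigma(\bar x)\notin\partial R(\bar x))$, where $\Sigma$ is a new mini-batch of size $n$. Lévy's lemma forces this number to be zero. Since $\partial R(\bar x)$ is closed and convex, taking the mean over $\Sigma$ shows that $\bar x$ is stationary.

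Now suppose that $\mathcal K$ is infinite. For $k\in\mathcal K$, let $p_k$ be the probability of rejection given $\mathcal F_k$. There are finitely many rejections, so a.s. $\sum_{k\in\mathcal K}p_k<\infty$. Fix such a trajectory and a limit point $\bar x$, and put $\bar D=\sup_kD_k$.

On a separate probability space, draw a tuple $\Sigma$ of $\bar D$ i.i.d. samples. The probability that some subtuple of size $D_k$ violates (5) at iteration $k$ is at most $2^{\bar D}p_k$. By the Borel–Cantelli lemma, for almost every $\Sigma$, all these subtuples satisfy (5) for all large $k\in\mathcal K$. Average (5) over the subtuples and use the convexity of $Q(x_k,\cdot)$. For large $k\in\mathcal K$ this gives
$$H_\Sigma(x_{k+1})\le H_\Sigma(x_k)-c\,Q(x_k,\nabla f_\Sigma(x_k))+\zeta_k.$$
Null iterations leave $x_k$ unchanged. Moreover, $H_\Sigma$ is bounded below along a subsequence converging to $\bar x$, by lower semicontinuity. Summation therefore gives $\sum_{k\in\mathcal K}Q(x_k,\nabla f_\Sigma(x_k))<\infty$, and Lemma A.1(a) yields
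$$\|x_k-\operatorname{prox}_R(x_k-\nabla f_\Sigma(x_k))\|\to0\qquad(k\in\mathcal K).$$
Every iterate equals the iterate at the next index in $\mathcal K$, so $\bar x$ is also a limit point along $\mathcal K$. By continuity, $-\nabla f_\Sigma(\bar x)\in\partial R(\bar x)$ for almost every $\Sigma$. Taking the mean completes the proof. □

The quantitative analysis rests on the following inequality. Its essential feature is the bound that is linear in $\lambda$ as $\lambda\to0$, which Hoeffding's inequality does not provide.

**Lemma 2.2.** *Let $Z_1,\dots,Z_D$ be i.i.d. with mean $\mu>0$ and $|Z_i-\mu|\le b$. Suppose that $a=\mathbb P(\sum_iZ_i\le0)>0$, and let $\lambda=-\log a$. Then*
$$\mu\le\frac b{\sqrt D}\min\{4\lambda,\sqrt{2\lambda}\}.$$

*Proof* Put $Y=\sum_i(Z_i-\mu)$ and $v=\mathbb E[Y^2]$. Since $a>0$, both $v$ and $b$ are positive. Let $u=\mu\sqrt D/b$. Hoeffding's inequality [17] gives $a\le e^{-u^2/2}$. Hence $u\le\sqrt{2\lambda}$, and also $u\le4\lambda$ when $u\ge1/2$.

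Let $u<1/2$ and $p=1-a$, so that $\mathbb P(Y>0)\le p$. Expanding the fourth power and using $v/D\le b^2$, we get
$$\mathbb E[Y^4]\le b^2v+3D(D-1)(v/D)^2\le3Db^2v.$$
Since $Y$ is centred, the Cauchy–Schwarz inequality gives $(\mathbb E|Y|)^2=4(\mathbb E[Y_+])^2\le4vp$. Hölder's inequality gives $v^3\le(\mathbb E|Y|)^2\,\mathbb E[Y^4]$. Together these imply $v\le12Db^2p$.

Cantelli's inequality, $a\le v/(v+D^2\mu^2)$, can be written as $aD^2\mu^2\le pv$. Therefore $au^2\le12p^2$. If $p<u/4$, then $a>7/8$ and $12p^2<3u^2/4$, a contradiction. Thus $\lambda\ge p\ge u/4$. □

Under Assumption 2, write $\sigma_k=\sigma(x_k)$ and $\Delta=V(x_0)$. Set $\chi=1$ if $\rho=0$, and $\chi=\kappa\sqrt{L(3L+2\rho)}$ if $\rho>0$. Define

$$\theta(D)=\frac{4\chi\kappa}{\sqrt D}+\frac{2(\chi\kappa+c)^2}{cD}.\tag{7}$$

**Lemma 2.3.** *Suppose that Assumption 2 holds. Then $\|d_k\|\le\kappa(G_k+\sigma_k)$, and $\sigma(y)\le\chi\sigma_k$ for all $y\in[x_k,x_k+d_k]$.*

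*Proof* Every mini-batch satisfies $\|g_k-\nabla f(x_k)\|\le\sigma_k$, so the first claim follows from Lemma A.1(b,c). The second claim is trivial for $\rho=0$.

Let $\rho>0$. Since $Q_{M_k}(x_k,g_k)\ge0$,
$$\nabla f(x_k)^Td_k+R(x_k+d_k)-R(x_k)\le\sigma_k\|d_k\|-\frac{\|d_k\|^2}{2\kappa}\le\frac{\kappa\sigma_k^2}2.$$
The descent lemma, the convexity of $R$ and Lemma A.1(d) then give
$$V(y)\le V(x_k)+\frac{\kappa\sigma_k^2}2+L\kappa^2\big(2LV(x_k)+\sigma_k^2\big)\le3L^2\kappa^2V(x_k)+2L\kappa^2\sigma_k^2.$$
Substituting this into (6) proves the claim. □

For an iteration that reaches Step 5, let $a_k$ be the probability of (5) given $\mathcal F_k$, and let $\lambda_k=-\log a_k$. Almost surely, $a_k>0$ whenever the test is passed.

**Lemma 2.4.** *Suppose that Assumption 2 holds. Then a.s., for every accepted $k<\tau$,*

$$H(x_{k+1})+\frac c4G_k^2\le H(x_k)+\zeta_k+\theta(D_k)\,\sigma_k^2\,\lambda_k.\tag{8}$$

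*Proof* Condition on $\mathcal F_k$, let $\hat s=s(x_k,\nabla f(x_k))$, and define
$$\begin{aligned}Z(\xi)={}&F(\bar x_k,\xi)-F(x_k,\xi)+R(\bar x_k)-R(x_k)-\zeta_k\\&+\frac c2G_k^2-c\,\hat s^T\big(\nabla F(x_k,\xi)-\nabla f(x_k)\big).\end{aligned}$$
By Lemma A.1(c), condition (5) implies that the sum of $Z$ over $\mathcal D_k$ is nonpositive. The latter event thus has probability at least $a_k$.

The mean of $Z$ is $\mu=H(\bar x_k)-H(x_k)+\frac c2G_k^2-\zeta_k$. If $\mu\le0$, then (8) holds, so assume $\mu>0$. By Lemma 2.3 and $\|\hat s\|\le G_k$,
$$|Z-\mu|\le\chi\sigma_k\|d_k\|+c\sigma_kG_k\le(\chi\kappa+c)\sigma_kG_k+\chi\kappa\sigma_k^2.$$
Apply Lemma 2.2, using the square root bound for the first term and the linear bound for the second:
$$\mu\le(\chi\kappa+c)\sigma_kG_k\sqrt{\frac{2\lambda_k}{D_k}}+\frac{4\chi\kappa\sigma_k^2\lambda_k}{\sqrt{D_k}}\le\frac c4G_k^2+\theta(D_k)\sigma_k^2\lambda_k.$$
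The last step is Young's inequality. Rearranging gives (8). □

Fix deterministic numbers $1\le\underline D_0\le\underline D_1\le\cdots$ such that $D_k\ge\underline D_{j_k}$ at every test. The choice $\underline D_j\equiv1$ is always possible. For $\delta\in(0,1)$, set

$$w_j=\theta(\underline D_j),\qquad W_j=2w_0\log\frac1\delta+2\sum_{i<j}w_i,\qquad B_j=(\Delta+\bar\zeta+\sigma^2W_j)\,e^{\rho W_j}.\tag{9}$$

**Lemma 2.5.** *Let $\Lambda_k$ be the sum of $w_{j_i}\lambda_i$ over the accepted iterations $i<\min\{k,\tau\}$. With probability at least $1-\delta$, $\Lambda_k\le W_{j_k}$ for all $k$.*

*Proof* Let $y_j=w_j/(2w_0)\in(0,1/2]$ and
$$U_k=e^{\Lambda_k/(2w_0)}\prod_{j<j_k}(1-y_j).$$
This process is adapted to $\{\mathcal F_k\}$, starts at $1$, and changes only at a test. At a test, with $y=y_{j_k}$,
$$\frac{\mathbb E[U_{k+1}\mid\mathcal F_k]}{U_k}=a_k^{1-y}+(1-a_k)(1-y)\le1,$$
because the concave function $a\mapsto a^{1-y}$ lies below its tangent at $1$. Hence $U_k$ is a nonnegative supermartingale, and the maximal inequality gives $\mathbb P(\sup_kU_k>1/\delta)\le\delta$. Take logarithms and use $-\log(1-y)\le2y$ on $[0,1/2]$. □

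**Theorem 2.2.** *Suppose that Assumptions 1 and 2 hold. With probability at least $1-\delta$, simultaneously for all finite $k\le\tau$,*

$$H(x_k)-H_{low}+\frac c4\sum_{i\in\mathcal A,\ i<k}G(x_i)^2\le B_{j_k}.\tag{10}$$

*If $\nabla f$ is $L$-Lipschitz, then on the same event (10) holds for all $k$, with $c/4$ replaced by $\bar c=\min\{c/4,\ \eta\beta/(2L\kappa^2)\}$.*

*Proof* Let $\Phi_k$ be the left-hand side of (10). It does not change at null or rejected iterations. At an accepted iteration $k<\tau$, put $h_k=\Lambda_{k+1}-\Lambda_k$. Since $\theta(D_k)\le w_{j_k}$ and $\sigma_k^2\le\sigma^2+\rho\Phi_k$, Lemma 2.4 gives
$$\Phi_{k+1}\le(1+\rho h_k)\Phi_k+\zeta_k+\sigma^2h_k.$$
By induction,
$$\Phi_k\le\Big(\Delta+\sum_{i<k}\zeta_i+\sigma^2\Lambda_k\Big)e^{\rho\Lambda_k},$$
and Lemma 2.5 proves (10).

For an accepted $k\ge\tau$, inequality (4) concerns $H$ itself. In the Lipschitz case, Lemmas 2.1 and A.1(b) give $H(x_{k+1})\le H(x_k)-\eta\beta G_k^2/(2L\kappa^2)$. This proves the last claim. □

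For example, let $\rho=0$ and $D_k\equiv1$, as in the experiments of [1]. After $A$ accepted and $j$ rejected stochastic iterations, (10) bounds the mean of $G^2$ over the accepted iterations by
$$\frac4{cA}\Big(\Delta+\bar\zeta+2\theta(1)\sigma^2\big(j+\log(1/\delta)\big)\Big).$$
This bound involves neither $N$, nor $d$, nor any modulus of continuity of the gradients.

**Corollary 2.1.** *Suppose that Assumptions 1 and 2 hold, that $\nabla f$ is $L$-Lipschitz, and that $J$ enlargements always suffice to reach the full sample. With probability at least $1-\delta$, for every $\varepsilon>0$, at most $J+B_J/(\bar c\varepsilon^2)$ non-null iterations have $G_k>\varepsilon$. If $\rho=0$, their expected number is at most*
$$J+\frac{\Delta+\bar\zeta+2w_0\sigma^2(J+1)}{\bar c\,\varepsilon^2}.$$

*Proof* There are at most $J$ rejections, and Theorem 2.2 bounds the number of accepted iterations with $G_k>\varepsilon$. For $\rho=0$ the bound is affine in $\log(1/\delta)$, and integrating the tail replaces this logarithm by $1$. □

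Null iterations only redraw the mini-batch. Their cost is included in the next theorem.

### 2.3 A strategy to select $N_k$ and $D_k$

**Assumption 3.** Every $\nabla F(\cdot,\xi)$ is $L$-Lipschitz. After a rejection, $N_{k+1}=\min\{2N_k,N\}$. Moreover,

$$D_k=N_k,\qquad m(n)\le n,\qquad c\le\frac{\eta\beta}{32L\kappa^2}.\tag{11}$$

These choices are admissible in [1], and they use neither the target accuracy nor the noise level. We may now take $\underline D_j=2^jN_0$, so that $\sum_jw_j\le4w_0$. Hence every $B_j$ is at most

$$B=(\Delta+\bar\zeta+\sigma^2W)e^{\rho W},\qquad W=2\theta(N_0)\big(4+\log(1/\delta)\big).\tag{12}$$

For $\varepsilon\in(0,1)$, define $T_\varepsilon=\inf\{k:G_k\le\varepsilon\}$ and
$$\bar\sigma^2=\chi^2(\sigma^2+\rho B),\qquad K=1+\Big\lfloor\frac{4B}{c\varepsilon^2}\Big\rfloor,\qquad\mathcal L=\log\frac{2+d+B+\bar\sigma}{\varepsilon\delta}.$$

**Theorem 2.3.** *Suppose that Assumptions 1–3 hold, with $N\le\infty$. There is a deterministic integer $n_*$, independent of $N$, with*

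$$n_*\le N_0+C\mathcal L\cdot\begin{cases}d\,(1+\bar\sigma^2/\varepsilon^2)&\text{in general},\\ d+\bar\sigma^2/\varepsilon^2&\text{if }m\equiv1,\end{cases}\tag{13}$$

*where $C$ depends only on $L,\kappa,\eta,c$, such that the following hold with probability at least $1-2\delta$.*

*a. $T_\varepsilon<\infty$, and $N_k\le\min\{n_*,N\}$ for all $k<T_\varepsilon$.*

*b. Before $T_\varepsilon$, at most $K$ iterations are accepted and at most $\log_2n_*$ are rejected.*

*c. The number of oracle calls before $T_\varepsilon$ is at most*

$$\Big(6+\frac{\log(L\kappa)}{\log(1/\beta)}\Big)\,n_*\,(K+1+\log_2n_*).\tag{14}$$

*Furthermore, a.s. $G(x_k)\to0$ and every limit point of $\{x_k\}$ is stationary.*

*Proof* Let $\nu$ be the first $k$ at which either $G_k\le\varepsilon$ or the left-hand side of (10) exceeds $B$. By (11), $\bar c=c/4$, so Theorem 2.2 gives $\mathbb P(\nu=T_\varepsilon)\ge1-\delta$. The event $\{k<\nu\}$ is determined as soon as $x_k$ is computed, before any further sampling.

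At most $K$ iterations before $\nu$ are accepted. For $k<\nu$, Lemmas 2.3 and A.1(d) give
$$\|d_k\|\le r:=\kappa\big(\sqrt{2LB}+\bar\sigma\big),\qquad\sigma(y)\le\bar\sigma\quad\text{on }[x_k,x_k+d_k].$$

*Accuracy of a mini-batch.* Put $\gamma=\eta/(64\kappa^2)$. Consider a mini-batch $\Sigma$ of size $n<N$ that is first used before $\nu$, at a point $z$. Its error $e=\nabla f_\Sigma-\nabla f$ is $2L$-Lipschitz. Call $\Sigma$ *accurate* if, at every iteration $k<\nu$ that uses it,

$$\|e(y)\|\le\gamma G_k\qquad\text{for all }y\in[x_k,x_k+d_k].\tag{15}$$

We bound the probability that $\Sigma$ is inaccurate, conditionally on the history before it is drawn. Recall that any subset of a ball of radius $r'$ contains an $h$-net of itself with at most $(1+2r'/h)^d$ points.

Since $m(n)\le n$, all the segments in (15) lie in
$$\{y\in\operatorname{dom}R:\ \|y-z\|\le nr,\ \sigma(y)\le\bar\sigma\}.$$
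This set is determined before $\Sigma$ is drawn. Accuracy follows if $\|e\|\le\gamma\varepsilon/2$ on a $\gamma\varepsilon/(4L)$-net of it. By Lemma A.2, the failure probability is at most

$$\pi(n)=2\Big(1+\frac{8Lnr}{\gamma\varepsilon}\Big)^d\exp\Big(-\frac{n\gamma^2\varepsilon^2}{32\bar\sigma^2}\Big).\tag{16}$$

If $m\equiv1$, we use instead the set $X=\{y\in\operatorname{dom}R:\|y-z\|\le2\kappa G(z)\}$. Require that $\|e(z)\|\le\gamma\varepsilon/2$, and that $\|e(y)-e(z)\|\le\gamma G(z)/4$ on a $\gamma G(z)/(8L)$-net of $X$. Then $\|e\|\le\gamma G(z)$ on $X$. By Lemma A.1(b,c), the only segment in (15) lies in $X$, so $\Sigma$ is accurate. For $y\in X$, the vector $e(y)-e(z)$ is an average of centred vectors of norm at most $4L\kappa G(z)$. In this case Lemma A.2 allows us to replace (16) by

$$\pi(n)=2\exp\Big(-\frac{n\gamma^2\varepsilon^2}{32\bar\sigma^2}\Big)+2\Big(1+\frac{32L\kappa}\gamma\Big)^d\exp\Big(-\frac{n\gamma^2}{2048L^2\kappa^2}\Big).\tag{17}$$

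Let $n_*$ be the smallest number of the form $2^jN_0$ such that $4(K+n_*)\pi(n_*)\le\delta$. Taking logarithms in (16) or (17) gives (13).

*Acceptance for an accurate mini-batch.* Let $k<\nu$ and $N_k=n<N$, and suppose that (15) holds at $k$. By Lemma A.1,
$$\tfrac12G_k\le G(x_k,g_k)\le2G_k,\qquad\|d_k\|\le2\kappa G_k,\qquad Q_{M_k}(x_k,g_k)\ge\frac{G_k^2}{8\kappa}.$$
In particular, the iteration is not null.

Let $e'=\nabla f_{\mathcal D_k}-\nabla f$. Given $\mathcal F_k$, each of the vectors
$$e'(x_k),\qquad\int_0^1e'(x_k+ut_kd_k)\,du$$
is an average of $n$ i.i.d. centred vectors of norm at most $\bar\sigma$. With conditional probability at least $1-2\pi(n)$, both have norm at most $\gamma\varepsilon$. In that case, (4) and (15) give

$$H_{\mathcal D_k}(\bar x_k)-H_{\mathcal D_k}(x_k)\le-\frac{\eta t_kG_k^2}{8\kappa}+2\gamma G_kt_k\|d_k\|\le-\frac{\eta t_k}{16\kappa}G_k^2.\tag{18}$$

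Also $Q(x_k,\nabla f_{\mathcal D_k}(x_k))\le2G_k^2$, by Lemma A.1(c). Lemma 2.1 and (11) give $c\le\eta t_k/(32\kappa)$, so (18) implies (5).

*The mini-batch size.* Suppose $n_*<N$. Consider the first $K+1$ iterations $k<\nu$ with $N_k=n_*$, or all of them if there are fewer. They use at most $K+1$ mini-batches and $K+1$ tests. Outside an event of probability $3(K+1)\pi(n_*)$, they are therefore all accepted. Since at most $K$ iterations before $\nu$ are accepted, there are then no further iterations of this size before $\nu$. Hence $N_k\le n_*$ for all $k<\nu$, and there are at most $\log_2n_*$ rejections before $\nu$. If $n_*\ge N$, both conclusions are automatic.

*Null iterations.* A *string* is a maximal sequence of consecutive null iterations before $\nu$. Within a string, the point $x$ and the size $n<N$ are fixed, and every iteration after the first uses a new mini-batch.

By Lemma A.1(a,c), the closed convex set $-\partial R(x)$ is at distance greater than $\varepsilon$ from $\nabla f(x)$. So there is a unit vector $u$ such that every null mini-batch has $u^Te(x)\ge\varepsilon$. By Lemma A.2, a new mini-batch is null with probability at most $\exp(-n\varepsilon^2/(8\bar\sigma^2))$.

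If $n\le n_*$, then $n$ divides $n_*$. Given its first iteration, the string has more than $n_*/n$ iterations with probability at most
$$\exp\big(-n_*\varepsilon^2/(8\bar\sigma^2)\big)\le\pi(n_*).$$
Outside an event of probability $(K+n_*)\pi(n_*)$, each of the first $K+n_*$ strings with $n\le n_*$ therefore costs at most $n_*$ calls.

*The total cost.* The last two exceptional events have total probability at most $\delta$. Outside them, there are at most $K+\log_2n_*$ non-null iterations before $\nu$, and at most $K+1+\log_2n_*\le K+n_*$ strings. Hence $\nu<\infty$.

A non-null iteration uses $N_k$ calls in Step 2 and at most $2N_k$ calls in Step 5. By Lemma 2.1, it uses at most $(2+\log(L\kappa)/\log(1/\beta))N_k$ calls in Step 3. On $\{\nu=T_\varepsilon\}$ this proves a–c.

*Almost sure convergence.* Letting $\delta\to0$ shows that a.s. $T_\varepsilon<\infty$ and $\sum_{k\in\mathcal A}G_k^2<\infty$. If $\mathcal A$ is infinite, every iterate equals the iterate at the next accepted index, so $G_k\to0$.

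If $\mathcal A$ is finite, then eventually $x_k=\bar x$ and every iteration starts with a new mini-batch. For each fixed $l$, conditionally on the past and on a new mini-batch being due at iteration $l$, the continuation is a run of Algorithm 1 satisfying Assumptions 1–3. It therefore a.s. reaches $G\le\varepsilon$. Taking all $l$ and all rational $\varepsilon$ gives $G(\bar x)=0$.

Finally, $G$ dominates the continuous proximal residual, so limit points are stationary. □

For $\rho=0$, $m\equiv1$, $\varepsilon\le\sigma$ and fixed $L,\kappa,\eta,\beta,c,N_0$, the bound (14) reads

$$\widetilde{\mathcal O}\Big(\frac{\Delta+\bar\zeta+\sigma^2}{\varepsilon^2}\Big(\frac{\sigma^2}{\varepsilon^2}+d\Big)\Big).\tag{19}$$

Some restriction on $c$ in terms of $L$ is necessary. If $F(x,\xi)=Lx^2/2$, $R=0$, $\zeta_k=0$ and $c>1/L$, then (5) rejects every step from $x\ne0$. A small change to the test removes the need to know $L$.

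**Corollary 2.2.** *Replace $c$ by $ct_k$ in (5), and replace the condition on $c$ in (11) by $c\le\eta/(32\kappa)$. Then Theorem 2.3 holds with $c'=c\beta/(L\kappa)$ in place of $c$ in all its constants.*

*Proof* By Lemma 2.1, passing the new test implies (5) with constant $c'$. Lemma 2.4 uses only this implication, and Lemma 2.5 holds for any test. Thus Theorem 2.2 holds with $c'$, which satisfies (11). Finally, (18) implies the new test because $ct_k\le\eta t_k/(32\kappa)$. □

## 3 Worst-case examples

### 3.1 A lower bound for the oracle complexity

**Theorem 3.1.** *Suppose that Assumption 1 holds. Let $\varepsilon,\sigma>0$, $\Delta\ge4\max\{\bar\zeta,\varepsilon^2\}$ and $T\ge1$, and set*
$$D_*=\frac{c\sigma^2}{64\kappa\varepsilon^2},\qquad n=\Big\lceil\max\Big\{24,\frac{128\kappa^2D_*}{c^2}\Big\}\log(4T)\Big\rceil.$$
*There is a convex problem in dimension $n+1$, with $R=0$, $1$-Lipschitz component gradients, noise bounded by $\sigma$ and initial gap at most $\Delta$, that has the following property. Run Algorithm 1 with scalar matrices $M_k$ and arbitrary rules for $N_k$, $D_k$ and $m$. With probability at least $1/2$, before $T_\varepsilon$ it either makes more than $T$ oracle calls or performs at least $\Delta/(16\kappa\varepsilon^2)$ tests with $D_k>D_*$.*

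*Proof* Write $x=(u,y)\in\mathbb R\times\mathbb R^n$, let $\xi$ be uniform on $\{\pm n^{-1/2}\}^n$, and define
$$F(x,\xi)=\varphi(u)+\sigma\xi^Ty,\qquad\varphi(u)=2\varepsilon u+\tfrac12\min\{u,0\}^2.$$
List all sign vectors equally often, so that $N>T$. A run that makes at most $T$ calls then performs no full-sample iteration.

Start at $x_0=(\Delta/(4\varepsilon),0)$, where the gap is $\Delta/2+2\varepsilon^2\le\Delta$. While $u\ge0$ we have $G=2\varepsilon$. A step from such a point decreases $u$ by at most $2\kappa\varepsilon$ and, by convexity, decreases $\varphi$ by at most $4\kappa\varepsilon^2$. Reaching $T_\varepsilon$ thus requires at least $\Delta/(8\kappa\varepsilon^2)$ accepted steps from points with $u\ge0$.

Consider a test of size $D\le D_*$, with sample mean $\bar\xi$. The $y$-part $h$ of the trial step is $\mathcal F_k$-measurable and satisfies $\|h\|\le\kappa\sigma$. By Hoeffding's inequality,
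$$\mathbb P\Big(\bar\xi^Th<-\frac{c\sigma}{8D}\ \Big|\ \mathcal F_k\Big)\le\exp\Big(-\frac{c^2n}{128\kappa^2D}\Big)\le\frac1{4T}.$$
Moreover, $D\|\bar\xi\|^2$ is the average of $n$ i.i.d. nonnegative variables $X$ with $\mathbb E[X]=1$ and $\mathbb E[X^2]\le3$. These satisfy $\mathbb E[e^{-X/6}]\le1-\frac16+\frac1{24}\le e^{-1/8}$. Markov's inequality gives
$$\mathbb P\Big(\|\bar\xi\|^2<\frac1{2D}\ \Big|\ \mathcal F_k\Big)\le e^{-n/24}\le\frac1{4T}.$$

With probability at least $1/2$, neither event occurs at any test of size at most $D_*$ among the first $T$ tests. If such a test is passed at a point with $u\ge0$, then (5) yields
$$\zeta_k\ge-4\kappa\varepsilon^2-\frac{c\sigma^2}{8D}+\frac{c\sigma^2}{4D}\ge4\kappa\varepsilon^2.$$
This can happen at most $\bar\zeta/(4\kappa\varepsilon^2)\le\Delta/(16\kappa\varepsilon^2)$ times. If $T_\varepsilon$ is reached within $T$ calls, the other accepted steps from points with $u\ge0$ must therefore have $D_k>D_*$. □

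Theorem 3.1 has two consequences.

First, for small $\varepsilon$ take $T=c\Delta\sigma^2/(1024\kappa^2\varepsilon^4)$. Both alternatives then cost more than $T$ calls, and the dimension is $\widetilde{\mathcal O}(\sigma^2/\varepsilon^2)$. When $\Delta\ge\sigma^2$, this matches (19) up to logarithms and constants depending on the parameters.

Second, suppose that $D_k$ is bounded by a constant. For small $\varepsilon$ the second alternative is impossible, so the cost exceeds an arbitrary $T$ in dimension $\mathcal O(\log T)$. Hence Theorem 2.3 cannot hold with additional samples of bounded size.

### 3.2 Heavy tails when the noise is unbounded

For $\rho>0$, the bound $B_j$ grows like a power of $1/\delta$. The following example shows that logarithmic growth is impossible in general.

Let $N=d=2$, $R=0$, $f_1(u,y)=u^2/2$, $f_2(u,y)=y^2/2$ and $x_0=(1,0)$. Take $N_0=D_k=m=1$, $\zeta_k=0$ and $c\le1$, and choose
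$$M_k^{-1}=\begin{pmatrix}1&2\\2&5\end{pmatrix}\ \text{ if }\mathcal N_k=\{1\},\qquad M_k^{-1}=\begin{pmatrix}5&2\\2&1\end{pmatrix}\ \text{ if }\mathcal N_k=\{2\}.$$
At a point $(u,0)$ with $u\ne0$, the mini-batch $\{2\}$ is null. The mini-batch $\{1\}$ gives $t_k=1$ and $\bar x_k=(0,-2u)$, and this point is accepted exactly when $\mathcal D_k=\{1\}$. The situation at $(0,y)$ is symmetric. Consequently,
$$\mathbb P\big(H(x_\tau)=4^{i-1}\big)=2^{-i-1},\qquad i=0,1,\dots$$
The $(1-\delta)$-quantile of $H(x_\tau)$ has order $\delta^{-2}$, and $\mathbb E[H(x_\tau)]=\infty$. Thus the analogue for Prox-SAM of the bounded expectation hypothesis in [8] can fail even for a strongly convex quadratic objective. Theorem 2.2 still applies to this problem.

## 4 Conclusions

The additional sampling test controls the true objective throughout the stochastic phase of Prox-SAM, with a loss determined by the number of rejections and the sizes of the additional samples. When both sample sizes are doubled at each rejection, the total loss is bounded. The method then needs $\widetilde{\mathcal O}(\varepsilon^{-4})$ oracle calls regardless of $N$, which is the best order that it can achieve.

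Two questions remain open. The quantitative results use the pointwise noise bound (6), and we have not proved them under a variance bound alone. We also do not know whether the multiplicative factor $d$ in (13) is necessary when mini-batches are reused.

## A Auxiliary results

### A.1 Properties of the proximal model

**Lemma A.1.** *Let $x\in\operatorname{dom}R$, $g,e\in\mathbb R^d$ and $M\in\mathcal M_\kappa$.*

*a. $Q_M(x,g)\ge\frac12\|s_M(x,g)\|_M^2$. The conditions $Q_M(x,g)=0$, $s_M(x,g)=0$ and $-g\in\partial R(x)$ are equivalent.*

*b. $Q(x,g)/\kappa\le Q_M(x,g)\le\kappa Q(x,g)$, and $\|s_M(x,g)\|\le\kappa G(x,g)$.*

*c. $Q(x,\cdot)$ is convex, $Q(x,g+e)\ge Q(x,g)-s(x,g)^Te$, and $|G(x,g+e)-G(x,g)|\le\|e\|$.*

*d. If $\nabla f$ is $L$-Lipschitz and $H\ge H_{low}$, then $G(x)^2\le2L(H(x)-H_{low})$.*

*Proof* Let $\ell(s)=g^Ts+R(x+s)-R(x)$. By strong convexity, for all $s$,

$$\ell(s)+\tfrac12\|s\|_M^2\ge-Q_M(x,g)+\tfrac12\|s-s_M(x,g)\|_M^2.\tag{20}$$

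Taking $s=0$ and using the optimality condition for (2) proves a.

Since $\ell$ is convex and $\ell(0)=0$, the relation $M\preceq\kappa M'$ implies
$$\ell(s/\kappa)+\tfrac12\|s/\kappa\|_M^2\le\frac1\kappa\Big(\ell(s)+\tfrac12\|s\|_{M'}^2\Big).$$
Hence $Q_M\ge Q_{M'}/\kappa$. Applying this to the pairs $(M,I)$ and $(I,M)$, and then using a, proves b.

The function $Q(x,\cdot)$ is a supremum of affine functions, which gives the first two claims in c. Add $e^Ts$ to (20) with $M=I$ and minimize over $s$. This gives
$$Q(x,g+e)\le Q(x,g)-s(x,g)^Te+\tfrac12\|e\|^2\le\tfrac12\big(G(x,g)+\|e\|\big)^2.$$
Exchanging $g$ and $g+e$ completes the proof of c.

Finally, the descent lemma and b, applied with $\kappa=L$, give
$$H_{low}\le H(x)-Q_{LI}(x,\nabla f(x))\le H(x)-\frac{G(x)^2}{2L},$$
which is d. □

### A.2 Concentration of sample means

**Lemma A.2.** *Let $X_1,\dots,X_n$ be vectors of norm at most $b$. Suppose that they are i.i.d. and centred, or are drawn without replacement from a population of size $N>n$ with mean zero. For $t>0$ and any unit vector $u$, their average $\bar X$ satisfies*
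$$\mathbb P(\|\bar X\|\ge t)\le2e^{-nt^2/(8b^2)},\qquad\mathbb P(u^T\bar X\ge t)\le e^{-nt^2/(8b^2)}.$$

*Proof* Consider the martingale $Y_i=\mathbb E[n\bar X\mid X_1,\dots,X_i]$. Its increments are $X_i$ in the first case, and
$$\frac{N-n}{N-i}\big(X_i-\mathbb E[X_i\mid X_1,\dots,X_{i-1}]\big)$$
in the second. In both cases they have norm at most $2b$.

By [18, Theorem 3.5], a martingale in a Hilbert space that starts at zero and has increments of norm at most $b'$ satisfies $\mathbb P(\|Y_n\|\ge r)\le2e^{-r^2/(2nb'^2)}$. The Azuma–Hoeffding inequality gives $\mathbb P(u^TY_n\ge r)\le e^{-r^2/(2nb'^2)}$. Take $b'=2b$ and $r=nt$. □
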